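# Few-Link Paths in Weighted Subdivisions: A Sharp Threshold and a Near-Linear-Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many links a path needs to come within a factor $c$ of the shortest path in a weighted planar subdivision with $n$ vertices. The answer changes abruptly at $c=2/\sqrt3$. For every fixed $c>2/\sqrt3$, $O(n)$ links suffice, whatever the positive weights and the shapes of the regions. For every fixed $c$ with $1<c<2/\sqrt3$, the worst case needs $\Theta(n^2)$ links. We also give a randomized real-RAM algorithm for polygonal domains with holes and weights in $[1,\rho]$. It computes a $(1+\varepsilon)$-approximation of the weighted distance, together with an implicitly represented path, in expected time $n(\varepsilon^{-1}\log (n\rho))^{O(1)}$, with no assumption on angles or coordinates. In the same time it lists the links of a $(2/\sqrt3+\varepsilon)$-approximate path. No subquadratic algorithm that lists its path can achieve a constant below $2/\sqrt3$.

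## 1 Introduction

Divide a polygonal domain into regions, and give each region a positive weight, the price of one unit of travel inside it. The weighted length of a path is its total price. A shortest path refracts at the region boundaries, and Mitchell and Papadimitriou [13] showed that it may cross them $\Omega(n^2)$ times. Such a path is of little use to a vehicle that must make few turns, and it takes quadratic time just to write down.

Daescu, Mitchell, Ntafos, Palmer and Yap [8] therefore studied the shortest path with at most $k$ links. Their algorithms compete with the best $k$-link path. This leaves open how large $k$ must be before that path is itself nearly shortest. We answer this question, and then show that the weighted distance can be approximated in near-linear time.

**Related Work.** The algorithms of [8] come within $1+\varepsilon$ of the best $k$-link path using $5k-2$ or $14k$ links, later reduced to $2k-1$ [9]. The unweighted problem was studied in [14].

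Without a link bound, and omitting logarithmic factors, a $(1+\varepsilon)$-approximation takes time $n^8$ by [13] and $n^5$ by Inkulu and Kapoor [12]. Steiner-point methods [2, 16] are near-linear in $n$ but polynomial in geometric parameters, such as the inverse of the smallest angle. For weights in $[1,\rho]\cup\{\infty\}$, the bound of Cheng, Na, Vigneron and Wang [6] is cubic in $n$ and roughly linear in $\rho$. The closest result to ours is that of Cheng, Jin and Vigneron [5]. Their running time is $O(\varepsilon^{-1}(\kappa n+\kappa^4\log(\kappa/\varepsilon))\log^2(\rho n/\varepsilon))$, where $\kappa$ is the least number such that the $\kappa$ smallest angles sum to at least $\pi$. This is quartic in the worst case. Gudmundsson, Huang, van Renssen and Wong [10] achieve near-linear time for the weights $0,1,\infty$.

We borrow several ideas. Sliding links parallel to themselves comes from [13, Lemma 3.7] and [8, Lemma 1]. Geometrically spaced Steiner points come from [2, 16]. Rays in a fixed set of directions are combined with Euclidean spanners in [10]. Our lower bound combines repeated crossings, as in [13], with the classical fact that a fine periodic medium behaves anisotropically [1]. The constant $2/\sqrt3$ also occurs in a different problem, that of grid paths in equilateral tessellations [3].

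**Our Results.** The *stretch* of a path is its weighted length divided by the weighted distance between its ends.

1. Let $L(n,c)$ be the least $k$ such that every instance with at most $n$ vertices has a path with at most $k$ links and stretch at most $c$. For fixed $c$,
$$L(n,c)=\begin{cases}\Theta(n^2)&\text{if }1<c<2/\sqrt3,\\ \Theta(n)&\text{if }c>2/\sqrt3.\end{cases}$$
Stretch $2/\sqrt3+\varepsilon$ is attained with $O(n/\varepsilon^7)$ links, and the lower bound uses three weights that depend only on $c$ (Theorems 1 and 2). We do not settle the case $c=2/\sqrt3$.

2. For a polygon with holes and weights in $[1,\rho]$, we compute an implicit path of stretch $1+\varepsilon$ in expected time $O(n\varepsilon^{-22}\log^8(n\rho/\varepsilon))$ on a real RAM (Theorem 4). To our knowledge, no subquadratic scheme was known for arbitrary triangulations, even for constant $\rho$. The exponents have not been optimized.

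3. In the same setting and time we list a path of stretch $2/\sqrt3+\varepsilon$. By the first result, listing a path of any fixed stretch below $2/\sqrt3$ takes $\Omega(n^2)$ time in the worst case.

**Preliminaries.** The subdivision $R$ is a finite set of closed triangles, called *faces*, any two of which meet in a common edge, in a common vertex, or not at all. It has $n$ vertices, and paths stay in the union of its faces. Each face $f$ has a weight $w(f)>0$, and an edge has the smallest weight of its faces. We write $|pq|$ for Euclidean length and $\|P\|$ for weighted length.

The source $s$ and the target $t$ are distinct vertices joined by some path, and OPT is the infimum of $\|P\|$ over polygonal $s$–$t$ paths. As in [8], a path is *edge-restricted* if it turns only on edges. A *chord* joins two boundary points of a face through its interior. Throughout, $\varepsilon$ is sufficiently small, and hidden constants are absolute unless stated otherwise.

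## 2 Approximating Shortest Paths with Few Links

**Crossing a stack.** A *$\delta$-stack* of width $D$ is a sequence of edges $g_0,\dots,g_m$ such that, in some Cartesian coordinates:

- every $g_i$ has slope at most $\delta$ in absolute value and spans the range $|x|\le D/\delta$;
- $g_i$ lies above $g_{i-1}$, and the two are sides of a face $f_i$.

A *traversal* of the stack is a path $q_0\dots q_m$ with $q_i\in g_i$ that stays in the strip $|x|\le D$.

Let $t_i$ be the vertical gap between $g_{i-1}$ and $g_i$ at $x=0$. The gap is affine and nonnegative for $|x|\le D/\delta$, so it equals $(1\pm\delta)t_i$ in the strip. Hence a segment in the strip from $g_{i-1}$ to $g_i$, with horizontal displacement $\Delta$, has vertical displacement $t_i\pm\delta(t_i+|\Delta|)$. Its length is
$$(1\pm O(\delta))\sqrt{\Delta^2+t_i^2}.\tag{1}$$

**Lemma 1.** *For small $\delta$, a traversal $P$ of a $\delta$-stack can be replaced by an edge-restricted path with the same ends, at most three links, and weighted length at most $(2/\sqrt3+O(\delta))\|P\|$. Given the ends and a cheapest face of the stack, this takes constant time.*

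*Proof.* Put $w_i=w(f_i)$ and $\mu=\min_i w_i$, and let $g$ be a stack edge bounding a face of weight $\mu$. Let $\Delta_i=x(q_i)-x(q_{i-1})$. By symmetry assume $\sum\Delta_i\ge0$.

Draw a line from $q_0$ up and to the right, at angle $\psi$ from the vertical, until it meets $g$ at $a$. Draw a parallel line from $q_m$ down and to the left until it meets $g$ at $b$. Increase $\psi$ from $0$ until $a=b$ or $\psi=30^\circ$. The path $q_0abq_m$ stays in the strip.

If $a=b$, its weighted length is at most $(2/\sqrt3+O(\delta))\sum w_it_i$, which suffices by (1). Otherwise, up to an error $O(\delta)\|P\|$, its weighted length is at most
$$\sum_i\Big(\frac{2w_it_i}{\sqrt3}+\mu\Big(\Delta_i-\frac{t_i}{\sqrt3}\Big)\Big)\le\sum_i\sqrt{\frac{(2w_i-\mu)^2}{3}+\mu^2}\;\sqrt{t_i^2+\Delta_i^2}.$$
The first radicand equals $\frac43(w_i^2-\mu(w_i-\mu))\le\frac43w_i^2$. Now apply (1). ∎

**A quadratic lower bound.** The constant in Lemma 1 is attained by a stack of thin, expensive walls. We make the path cross such a stack many times.

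**Theorem 1.** *For every $m\ge1$ and $0<\tau<1/2$, there is a subdivision of a rectangle with $O(m)$ vertices and weights $\tau$, $1$, $1+1/\tau$ in which every $k$-link $s$–$t$ path has stretch at least*
$$\frac{2\sqrt3-\sqrt3\,k/m^2}{3+5\tau}.$$

*Proof.* Take the rectangle $[0,(3m+2)\sqrt3]\times[-1,2]$, with background weight $1$. For $j=1,\dots,m$, the band $(j-\frac12)/m\le y\le(j-\frac12+\tau)/m$ is a *wall* of weight $1+1/\tau$. For $i=0,\dots,m$, place a rectangular *pad* $Z_i$ of weight $\tau$ over the range $3\sqrt3\,i\le x\le3\sqrt3\,i+2\sqrt3$. It occupies $-1\le y\le0$ for even $i$, and $1\le y\le2$ for odd $i$. Let $s$ and $t$ be the left corners of $Z_0$ and $Z_m$ on the boundary of the strip $0\le y\le1$.

To go from one pad to the next, cross the walls vertically and the background at one common slope. This costs at most $(1+\tau)+2$. Following a pad costs $2\sqrt3\tau$. Thus $\mathrm{OPT}\le m(3+5\tau)$.

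Now consider a segment in the open strip, with horizontal extent $x$ and vertical extent $h>0$. Put $\theta=\lfloor mh\rfloor/(mh)\le1$. At least a fraction $\tau\theta$ of the segment lies in walls, so its weighted length is at least
$$(1+\theta)\sqrt{x^2+h^2}\ \ge\ x+h\sqrt{2\theta+\theta^2}\ \ge\ x+\sqrt3\,\theta h\ \ge\ x+\sqrt3\,h-\sqrt3/m.\tag{2}$$
The final bound also holds for $h=0$.

Let $\bar y$ be $y$ clamped to $[0,1]$, and put $N(p,q)=|x(p)-x(q)|+\sqrt3\,|\bar y(p)-\bar y(q)|$. Consecutive pads are at $N$-distance $2\sqrt3$. Pads whose indices differ by $d\ge2$ are at $N$-distance at least $(3d-2)\sqrt3\ge2\sqrt3\,d$. Therefore
$$\Phi(p)=\min_i\big(2\sqrt3\,i+N(p,Z_i)\big)$$
equals $2\sqrt3\,i$ on $Z_i$, and it is 1-Lipschitz for $N$.

Outside the open strip, $\Phi$ grows no faster than weighted length. Each link meets the open strip in at most one segment, to which (2) applies. So a $k$-link path has weighted length at least $\Phi(t)-\Phi(s)-\sqrt3k/m=2\sqrt3m-\sqrt3k/m$. ∎

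**A path with steep chords.** For the upper bound we cut a nearly shortest path into linearly many segments and stack traversals. Put $\alpha=\sqrt\varepsilon$. A *chain* of a path is a maximal sequence of consecutive chords joined at points that are not vertices.

**Lemma 2.** *There is an $s$–$t$ path $\Pi$ of stretch $1+O(\varepsilon)$, made of chords and pieces of edges, with the following properties.*

*(a) If points $x,y$ of $\Pi$ lie in a common face $f$, then the chords and parts of chords between them have total weighted length at most $w(f)|xy|$.*

*(b) At each of its ends, a chord makes an angle of at least $\alpha$ with both directions along the boundary of its face.*

*(c) Consecutive chords of a chain lie in different faces.*

*(d) There are at most $2n$ chains, and the rest of $\Pi$ consists of $O(n)$ pieces of edges.*

*Proof.* Straighten a path of stretch $1+\varepsilon$ inside each face, and let $m$ be its number of chords. Discount all travel along edges by the factor $\cos\alpha$, and minimize the discounted length over paths made of pieces of edges and at most $m$ chords. A minimizer exists by compactness, since we need only choose the ends of the chords and connect them by shortest routes along edges. It has stretch at most $(1+\varepsilon)/\cos\alpha$, and it visits no vertex twice. Among the minimizers, let $\Pi$ have the fewest chains without a vertex as an end.

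If (a) failed, we could use the segment $xy$ and straighten the result inside $f$. This would give a better path with no more chords. Property (c) follows from (a).

For (b), suppose the angle is $\phi$. Move that end of the chord a distance $\tau$ along the boundary, and reconnect along the edge. The discounted length changes by at most $w(f)\tau(\cos\alpha-\cos\phi)+O(\tau^2)$, so $\phi\ge\alpha$.

For (d), suppose a chain has no vertex as an end. It is preceded and followed by pieces of edges. Slide its chords parallel to themselves, keeping them joined on the same edges. All lengths involved are affine in one parameter, so by optimality the discounted length is constant. Continue until the chain reaches a vertex or an adjacent piece of an edge vanishes. Either event reduces the number of chains without a vertex as an end, a contradiction. So every chain has a vertex as an end, and there are at most $2n$ chains. Every maximal piece of an edge in $\Pi$ ends at a vertex or at the start of a chain. ∎

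We use the following observation repeatedly. Suppose that some edges all meet a disc of radius $D$ and have no endpoint closer than $D/\delta$ to its center, where $\delta$ is small. They do not cross, so in suitable coordinates they have slopes $O(\delta)$, span the range $|x|\le D/(2\delta)$, and are vertically ordered. By Lemma 2(c), a chain that crosses one of them upward and next meets another of them meets a higher one. Hence:

> (∗) A part of a chain inside the disc, made of chords whose ends all lie on these edges, is a traversal of an $O(\delta)$-stack.

**Cutting the chains.** Let $\nu(x)$ be the distance from $x$ to the nearest vertex. A *short step* from a non-vertex $x$ is a subpath of a chain that starts at $x$ and has length $\ell=\varepsilon\nu(x)$. Observation (∗) applies to all edges that meet the disc of radius $2\ell$ about $x$. Thus a short step, or an initial part of one, consists of at most one $O(\varepsilon)$-stack traversal and two segments.

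**Lemma 3.** *Each short step can be assigned a dyadic grid square of side $\Theta(\alpha\ell)$, within distance $2\ell$ of $x$, so that no square is assigned to three non-overlapping short steps.*

*Proof.* Use the grid whose side lies in $(\alpha\ell/2000,\alpha\ell/1000]$. For each square $S$ that meets the domain, fix a cheapest face $f_S$ meeting it. For a short step $P$ we find a square $S$ such that

1. $\|P\|\ge w(f_S)\ell/4$, and
2. $P$ contains a point of $f_S$ within distance $\ell/100$ of $S$.

Suppose first that $P$ contains a piece of one chord of length $\ell/4$. By Lemma 2(b), the face of that chord contains an isosceles triangle with the chord as base and with base angles $\alpha$. So it contains a half-disc of radius $(\ell/8)\sin\alpha$ about the midpoint of the piece. Any grid square in the interior of this half-disc will do.

Otherwise, the middle half of $P$ lies on chords that are entirely contained in $P$. In the coordinates of (∗), these all rise at an angle of at least $\alpha/2$. Choose $y$ in the middle quarter of $P$, on the cheapest chord used by that quarter, and let $S$ contain $y$. Then condition 1 holds.

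Follow $P$ from $y$ for length $\ell/100$ in each direction. The height increases by at least $\alpha\ell/300$ in one direction and decreases by at least as much in the other. Within the disc, $f_S$ is bounded by at most one lower and one upper side, both of slope $O(\alpha^2)$. Since $f_S$ meets $S$, the top of this subpath is above the lower side, and its bottom is below the upper side. So the subpath meets $f_S$, which gives condition 2.

Finally, suppose that $P_1,P_2,P_3$ occur in this order and receive the same square. Their lengths differ by at most a factor of two. By condition 2, $P_1$ and $P_3$ contain points of $f_S$ at distance less than $\ell_2/4$, where $\ell_2$ is the length of $P_2$. Together with condition 1 for $P_2$, this contradicts Lemma 2(a). ∎

Short steps alone would give a bound that depends on the number of scales in $R$. The next lemma lets us skip the scales that contain no vertices.

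**Lemma 4.** *Let $o$ be a vertex. Suppose that every vertex is at distance at most $a$ or at least $b$ from $o$, where $a\ge0$ and $b>0$. Let $A=\{y: a/\varepsilon\le|oy|\le\varepsilon b\}$. Any subpath of a chain inside $A$ consists of $O(\varepsilon^{-3/2})$ segments and traversals of $O(\varepsilon)$-stacks.*

*Proof.* Let $B$ be the disc of radius $\varepsilon b$ about $o$. Call an edge that meets $B$ *central* if it comes within distance $a$ of $o$, and *outer* otherwise. Observation (∗) applies to the outer edges.

An outer edge $g$ cuts $B$ in two. Inside $B$, all central edges lie on the same side of $g$ as $o$. So if the subpath goes from a central edge to $g$, it crosses to the far side, and by (∗) it stays there. The crossings therefore form at most three blocks, in the order outer, central, outer. The outer blocks are stack traversals.

Let $Q$ be the central block. At a point of $A$, a central edge makes an angle $O(\varepsilon)$ with the radial line. So each chord of $Q$ makes an angle of at least $\alpha/2$ with the radial line at its ends. The same holds along the whole chord, because the sine of this angle is inversely proportional to $|oy|$. By Lemma 2(c), the polar angle about $o$ is monotone along $Q$, and it changes at rate $\Omega(\alpha/|oy|)$.

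The total change is at most $6\pi$. To see this, take a chord of $Q$ in the cheapest face $f$ used by $Q$, and let $y$ be an end of it. The edge through $y$ runs across $A$, from its inner to its outer boundary, with polar angle varying by $O(\varepsilon)$. If $Q$ wound more than $6\pi$, it would meet this edge again at a point $y'$. The part of $Q$ between $y$ and $y'$ would cost more than $w(f)|yy'|$, contradicting Lemma 2(a).

On $A$ we have $\nu(y)\ge|oy|/2$. Each short step along $Q$ therefore changes the polar angle by $\Omega(\alpha\varepsilon)$, and $O(\varepsilon^{-3/2})$ short steps cover $Q$. ∎

**Lemma 5.** *The path $\Pi$ consists of $O(n/\varepsilon^7)$ pieces, each of which is a segment in one face or a traversal of an $O(\varepsilon)$-stack. In particular, it has $O(n^2/\varepsilon^7)$ chords.*

*Proof.* Put $M=4/\varepsilon$. Call a non-vertex $x$ *busy* if the disc of radius $M\nu(x)$ about $x$ contains two vertices $u,v$ with $|uv|\ge\nu(x)/M$. Walk along each chain. At a busy point, take a short step, truncated if the chain ends.

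At any other point $x$, let $o$ be a nearest vertex. Let $a$ be the largest distance from $o$ to a vertex in that disc, and let $b$ be the smallest distance from $o$ to a vertex outside it. If $x$ is a vertex, then $o=x$ and $a=0$. Otherwise $a<\nu(x)/M$ and $b>(M-1)\nu(x)$. Some vertex lies outside the disc, since $x$ is in the convex hull of the vertices. In both cases $x$ lies in the interior of the set $A$ of Lemma 4. Take a *long step*, which continues until the chain ends or reaches the boundary of $A$.

A point on that boundary is busy, as witnessed by $o$ and a vertex at distance $a$ or $b$ from $o$. So the number of long steps is at most the number of short steps plus the number of chains.

It remains to count the untruncated short steps. By the well-separated pair decomposition [4], there are $O(n)$ pairs of vertices $(u',v')$ such that any distinct vertices $u,v$ have a pair with $|uu'|,|vv'|\le|uv|/4$. Let $u,v$ witness that $x$ is busy. Then $\nu(x)$ is within a factor $3M$ of $|u'v'|$, and $|xu'|\le2M\nu(x)$. For a fixed pair $(u',v')$, the square of Lemma 3 thus has $O(\log M)$ possible sizes, and $O((M/(\alpha\varepsilon))^2)$ possible positions for each size.

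Hence there are $O(n\varepsilon^{-5}\log(1/\varepsilon))$ steps, and Lemma 4 gives the first claim. The second follows because a stack has $O(n)$ edges. ∎

**Theorem 2.** *For arbitrary positive weights, there is an edge-restricted $s$–$t$ path with $O(n/\varepsilon^7)$ links and stretch at most $2/\sqrt3+\varepsilon$. For fixed $c$, we have $L(n,c)=\Theta(n)$ if $c>2/\sqrt3$, and $L(n,c)=\Theta(n^2)$ if $1<c<2/\sqrt3$.*

*Proof.* Apply Lemma 1 to every traversal in Lemma 5, and rescale $\varepsilon$. This proves the first claim. A zigzag corridor needs $\Omega(n)$ links at any stretch. For $1<c<2/\sqrt3$, the path $\Pi$ gives the upper bound, and Theorem 1 with a small constant $\tau$ gives the lower bound. ∎

## 3 A Sparse Path Approximation Graph

By Theorem 1, a subquadratic approximation scheme must account for many refractions at once. We build a graph in which one arc represents a refracted path through many nearly parallel edges.

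In this section the weights lie in $[1,\rho]$, the diameter of $R$ is $O(\rho)$, and $1\le\mathrm{OPT}\le\rho$. Section 4 reduces the general problem to this case. Put
$$\Lambda=\log\frac{n\rho}{\varepsilon},\qquad \eta=\varepsilon^4,\qquad K=\frac{\Lambda}{\eta^2},\qquad\beta=\frac\eta K,\qquad\lambda=\frac{\varepsilon^8}{\rho n^2}.$$
Define $\sigma(u,w)=u/\sqrt{w^2-u^2}$ for $|u|\le w\cos\varepsilon$, and $\sigma(u,w)=\operatorname{sign}(u)\cot\varepsilon$ otherwise. By Snell's law, the first expression is the sideways drift per unit of thickness in a layer of weight $w$. Let $U$ consist of $0$ and the numbers $\pm\eta(1+\eta)^i$, $i\ge0$, of absolute value at most $\rho$.

**Steiner points.** The *marks* of an edge are its endpoints and the feet of the altitudes to it in its incident faces, when these feet fall on the edge. For a point $p$ on an edge, let $r(p)$ be its distance to the nearest mark of that edge. The *Steiner points* of an edge are its marks and its points at distance $\lambda(1+\beta)^i$, $i\ge0$, from one of its marks.

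There are $O(n\Lambda/\beta)$ Steiner points. A non-Steiner point $p$ with $r(p)\ge\lambda$ lies in an interval between consecutive Steiner points. This interval has length at most $\beta r(p)$, and $r\ge\lambda$ throughout it.

**Rays and portals.** Fix $O(1/\eta)$ directions such that every direction is within $\eta$ of one of them. From every Steiner point $z$, shoot a ray in each of these directions that enters the interior of a face.

Take coordinates in which $z$ is the origin and the ray is the positive $y$-axis. The ray passes through faces $F_1,F_2,\dots$ until it leaves the domain. It exits $F_i$ through an edge $g_i$ at height $Y_i$. Put $Y_0=0$ and $t_i=Y_i-Y_{i-1}$. Let $\Xi=\{2^j\lambda/K:j\ge0\}$, and let $\hat Y_i$ be the least member of $\Xi$ that is at least $Y_i$.

An index $i\ge0$ is *good* if every $g_j$ with $1\le j\le i$ has slope at most $\varepsilon$ in absolute value and spans $|x|\le\hat Y_j/\varepsilon^2$. For a good $i\ge1$ and $u\in U$, put
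$$X_i(u)=\sum_{j\le i}t_j\,\sigma(u,w(F_j)),\qquad C_i(u)=\sum_{j\le i}w(F_j)\,t_j\sqrt{1+\sigma(u,w(F_j))^2}.$$
Let $q_i(u)$ be the point of $g_i$ with abscissa $X_i(u)$. It exists because $|X_i(u)|\le Y_i/\varepsilon$.

We keep only a few of these points. For $\xi\in\Xi\cup\{0\}$, let $i(\xi)$ be the first index $i\ge1$ with $Y_i\ge\xi$, if there is one. The face $F_l$ is a *record* if $l-1$ is good and, for some $\xi$ with $i(\xi)\le l$, it is a cheapest face among $F_{i(\xi)},\dots,F_l$. For each record $F_l$, each good $i\in\{l-1,l\}$ with $i\ge1$, and each $u\in U$, create a *portal* $q_i(u)$. Join it to $z$ by an *arc* of weight $C_i(u)$.

The undirected graph $G$ has the Steiner points and the portals as nodes. Besides the arcs, it contains for each face $f$ a Euclidean $(1+\varepsilon)$-spanner of the nodes on the boundary of $f$, with lengths multiplied by $w(f)$.

**Lemma 6.** *The ends of an arc of weight $C$ are joined in $R$ by a path of weighted length at most $(1+O(\varepsilon))C$. They are also joined by a path with $O(\Lambda)$ links and weighted length at most $(2/\sqrt3+O(\varepsilon))C$.*

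*Proof.* Take the path $z\,q_1(u)\dots q_i(u)$. Its $j$th link lies in $F_j$. For $j\ge2$, the gap between $g_{j-1}$ and $g_j$ is nonnegative for $|x|\le Y_{j-1}/\varepsilon^2$, so it equals $(1\pm\varepsilon)t_j$ at $X_{j-1}(u)$. As in (1), every link has length $(1\pm O(\varepsilon))t_j\sqrt{1+\sigma(u,w(F_j))^2}$.

The edges with a common value of $\hat Y_j$ form an $\varepsilon$-stack of width $\hat Y_j/\varepsilon$, which the path traverses. There are $O(\Lambda)$ such values. Apply Lemma 1 to each stack. ∎

**Normalizing the path.** A *route* is a path $p_0\dots p_k$, together with edges $e_j\ni p_j$ and faces $f_j$, such that $e_{j-1}$ and $e_j$ are sides of $f_j$, possibly equal. Its *cost* is $\sum w_j|p_{j-1}p_j|$, where $w_j=w(f_j)$.

Suppose that $e_{j-1}\ne e_j$. Let $v_j$ be their common vertex and $\theta_j$ the angle between them. The *height* of link $j$ is
$$2\sqrt{|v_jp_{j-1}|\,|v_jp_j|}\;\sin(\theta_j/2).$$
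If $e_{j-1}=e_j$, the height is $0$.

Choose a unit-speed coordinate on the line of $e_0$. Carry it from $e_{j-1}$ to $e_j$ by rotating about $v_j$ across $f_j$, and leave it unchanged if the two edges are equal. Let $\Delta_j$ be the coordinate of $p_j$ minus that of $p_{j-1}$. By the law of cosines,
$$|p_{j-1}p_j|^2=\Delta_j^2+(\text{height of link }j)^2.\tag{3}$$
So any route behaves like a path through parallel layers, as long as its heights stay nearly fixed.

A *beam* is a route $p_0\dots p_k$, $k\ge0$, whose only Steiner point among $p_0,\dots,p_k$ is $p_0$, and for which there are numbers $u$ and $h_1,\dots,h_k>0$ such that:

- **(B1)** Consecutive faces are different.
- **(B2)** Link $j$ has height $(1\pm\beta)h_j$. Also $|u|\le w_j\cos\varepsilon$ and $\Delta_j=h_j\sigma(u,w_j)$.
- **(B3)** For $j\ge1$ we have $r(p_j)\ge\lambda$, and $r(p_j)\ge Kh_i/3$ for each link $i$ of the beam incident with $p_j$.

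A *leg* consists of a beam, one *middle link* inside a face $f^*$, and a reversed beam. We require that no face of the two beams is cheaper than $f^*$.

**Lemma 7.** *There is an $s$–$t$ path of cost $(1+O(\varepsilon))\mathrm{OPT}$ that is a concatenation of legs.*

*Proof.* Start with $\Pi$, and assign each piece of an edge to its cheaper face. Move every end $p$ of a chord or piece with $r(p)<\lambda$ to its nearest mark. By Lemma 5, this costs $O(\rho\lambda n^2/\varepsilon^7)=O(\varepsilon)$ in total. Cut the path at the vertices of $R$. Each portion is a route, and we treat the portions separately.

Consider each link, and let $h$ be its height. If an end $p$ is not a Steiner point and $r(p)<Kh$, move this end of the link to the nearest Steiner point $z$ on its edge. Reconnect by a link $pz$ of height $0$ in the same face. Since $|pz|\le\beta r(p)\le\eta h$, the cost grows by a factor $1+O(\eta)$. Heights change by a factor $1\pm\beta$. So every non-Steiner point $p$ now has $r(p)\ge Kh/2$ for the heights $h$ of both its links.

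Freeze the current heights $h_j$. Fix the Steiner points of the route, and let each other point vary in its closed interval between consecutive Steiner points. The true heights remain $(1\pm\beta)h_j$, and the varying points satisfy the inequalities of (B3). Define
$$\varphi(\Delta,h)=\begin{cases}\sqrt{\Delta^2+h^2}&\text{if }|\Delta|\le h\cot\varepsilon,\\ |\Delta|\cos\varepsilon+h\sin\varepsilon&\text{otherwise,}\end{cases}\qquad W=\sum_jw_j\,\varphi(\Delta_j,h_j).$$
The function $\varphi$ is convex in $\Delta$, and it lies between $\cos\varepsilon\sqrt{\Delta^2+h^2}$ and $\sqrt{\Delta^2+h^2}$. By (3), $W$ is always within a factor $1\pm O(\varepsilon)$ of the cost.

Move to an extreme point of the compact convex set of minimizers of $W$. Then perform one of the following operations, if possible.

1. Delete a link of length zero, and intersect the ranges of its two ends.
2. If $f_j=f_{j+1}$ and $e_{j-1}=e_{j+1}$, replace links $j$ and $j+1$ by one link of height $0$. Its displacement is $\Delta_j+\Delta_{j+1}$.

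Neither operation increases $W$. Minimize again and repeat. The process stops because each operation removes a link.

Cut the final route at those $p_j$ that are Steiner points, and consider one part. Its interior points are interior to their intervals. So optimality gives a number $u$ that is a subgradient of $w_j\varphi(\cdot,h_j)$ at $\Delta_j$ for all links $j$ of the part. In particular, $|u|\le w_j\cos\varepsilon$.

Call link $j$ *long* if $|\Delta_j|>h_j\cot\varepsilon$. A long link has $|u|=w_j\cos\varepsilon$, so its face is a cheapest one in the part. There is at most one long link. Otherwise the points between two long links could be shifted slightly in either direction without changing $W$, contrary to extremality. Take the long link as the middle link, or a link in a cheapest face if none is long. Every other link has $h_j>0$ and satisfies (B2).

It remains to check (B1). Suppose that two consecutive links of one beam lie in the same face. Their heights are positive and operation 2 does not apply, so $e_{j-1},e_j,e_{j+1}$ are the three sides of that face. By (B2) and (B3), both links are shorter than $r(p_j)$. Thus $p_{j-1}$ and $p_{j+1}$ project orthogonally into the same open interval of $e_j$ between consecutive marks. But the projections of the other two sides join the foot of the altitude to the two ends of $e_j$, and only one of them meets such an interval. This is a contradiction. ∎

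**Following a beam in the graph.** We first show that a ray reproduces a beam as long as the beam stays far from the marks.

**Lemma 8.** *Let $p_0\dots p_k$ be a subroute of a beam, read in either direction, and put $H_j=h_1+\dots+h_j$. Let $z$ be a Steiner point on $e_0$, and let $1\le i\le k$. Suppose that $p_1,\dots,p_i$ are not Steiner points and that*
$$r(p_j)\ge\tfrac1{20}\max\{KH_j,\ |zp_0|/\beta\}\qquad(1\le j\le i).\tag{4}$$
*Consider the ray from $z$ in the fixed direction closest to the normal of $e_0$ that points into $f_1$.*

*(a) The index $i$ is good. For $j\le i$ we have $F_j=f_j$, $g_j=e_j$ and $Y_j=(1\pm O(\eta))H_j$.*

*(b) For some $u'\in U$, the point $q_i(u')$ is within $O(|zp_0|+\varepsilon H_i)$ of $p_i$, and $C_i(u')$ is at most $1+O(\varepsilon)$ times the cost of $p_0\dots p_i$.*

*(c) If $i<k$, then $F_{i+1}=f_{i+1}$ and $Y_{i+1}\ge(1-O(\eta))H_{i+1}$.*

*Proof.* (a) Let $j\le i$ and $R_j=|v_jp_j|\ge r(p_j)$. By (4), $|\Delta_j|\le h_j/\varepsilon\le\eta R_j$. The formula for the height then gives $\theta_j=(1\pm O(\eta))h_j/R_j$. Since $r(p_j)\ge\lambda$ and $KH_i\le20r(p_i)=O(\rho)$,
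$$\sum_{j\le i}\theta_j=O\Big(\sum_{j\le i}\frac{h_j}{\lambda+KH_j}\Big)=O\Big(\frac1K\log\Big(1+\frac{KH_i}\lambda\Big)\Big)=O(\Lambda/K).$$
So $e_0,\dots,e_i$ have slopes $O(\eta)$ in the coordinates of the ray.

Next, $|zp_j|\le|zp_0|+O(H_j/\varepsilon)=O(\eta)\,r(p_j)$. Hence $e_j$ spans $|x|\le r(p_j)/2$, and $v_j$ is at horizontal distance $(1\pm O(\eta))R_j$ from the ray. By convexity of the faces and (B1), the ray crosses $f_1,e_1,\dots,f_i,e_i$ in this order, and
$$t_j=(1\pm O(\eta))R_j\theta_j=(1\pm O(\eta))h_j.$$
Finally, $\hat Y_j\le\max\{\lambda/K,2Y_j\}=O(r(p_j)/K)$, so $i$ is good.

(b) Let $a_j$ be the unit vector in which the coordinate on $e_j$ increases. Reversing all coordinates if necessary, we may assume that every $a_j$ points to the right. Property (B2) continues to hold, possibly with $-u$ in place of $u$. We have
$$p_j-p_{j-1}=\Delta_ja_j\pm|v_jp_{j-1}|\,(a_j-a_{j-1}).$$
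The horizontal component of $a_j-a_{j-1}$ is $O(\eta\theta_j)$. So that of $p_j-p_{j-1}$ is $h_j\sigma(u,w_j)\pm O(\eta h_j)$.

Round $u$ toward zero to $u'\in U$. Then $|u-u'|\le\eta w_j$. Since $|\partial\sigma/\partial u|\le1/(w_j\sin^3\varepsilon)$, each $\sigma(u,w_j)$ changes by $O(\varepsilon)$. Summing gives $|X_i(u')-x(p_i)|\le|zp_0|+O(\varepsilon H_i)$. The function $\sqrt{1+\sigma^2}$ is 1-Lipschitz and at least $1$, so the bound on $C_i(u')$ follows from (3).

(c) By (B1), the next face is $f_{i+1}$. By (B2) and (B3), the point $p_{i+1}$ lies within $O(\eta)r(p_i)$ of the ray, at distance $(1\pm O(\eta))h_{i+1}$ above the line of $e_i$. The face contains the convex hull of $p_{i+1}$ and $e_i$, and $e_i$ spans $|x|\le r(p_i)/2$. Hence $t_{i+1}\ge(1-O(\eta))h_{i+1}$. ∎

**Theorem 3.** *Under the assumptions of this section, the $s$–$t$ distance in $G$ is $(1\pm O(\varepsilon))\mathrm{OPT}$.*

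*Proof.* Lemma 6 gives the lower bound. By Lemma 7, it suffices to join the ends of each leg in $G$ at $1+O(\varepsilon)$ times its cost.

*Selecting points on a beam.* Let $p_0\dots p_k$ be a beam of the leg. Put $r_0=0$, and $r_j=r(p_j)$ for $j\ge1$. Process the indices in increasing order of $r_j$. Select $j$ if $K|H_j-H_i|\ge r_j$ for every index $i$ selected earlier. Then $0$ is selected, and the following hold.

- **(S1)** Distinct selected indices $i,i'$ satisfy $K|H_i-H_{i'}|\ge\max\{r_i,r_{i'}\}$.
- **(S2)** For each unselected $j$, the nearest selected index $i$ on one of its two sides satisfies $r_j\ge\max\{r_i,K|H_i-H_j|\}$.

For (S2), the index that blocked $j$ satisfies the inequality. By (S1), so does every selected index between it and $j$. For each selected $i$, let $z_i$ be the Steiner point of $e_i$ nearest to $p_i$, so that $|z_ip_i|\le\beta r_i$.

*Between consecutive selected indices.* Renumber this subroute $p_0\dots p_k$. Let $H=H_k$, and let $z,z'$ be the Steiner points chosen for its ends. By (S1), $|zp_0|$ and $|z'p_k|$ are at most $\beta KH=\eta H$. Let $\xi$ be the largest member of $\Xi\cup\{0\}$ that is at most $H/5$.

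Call an interior index $j$ *visible from $z$* if $H-H_j\ge\xi/2$. These indices form a prefix, and we claim that they satisfy (4). This is immediate if (S2) holds for $j$ with the left end. If it holds with the right end, then $r_j\ge\max\{\lambda,K\xi/2\}\ge KH/20$, which also gives (4). So Lemma 8 applies to the visible indices.

Let $a$ be the last index visible from $z$ with $Y_a<\xi$, or $a=0$ if there is none. Define visibility from $z'$ and the index $b$ symmetrically, with $b=k$ as the default. Then $H_a<H/4$ and $H-H_b<H/4$. Hence $h_{a+1}+\dots+h_b>H/2$.

Every interior $j<b$ is visible from $z$. Otherwise $H-H_j<\xi/2$, so $j$ is visible from $z'$ at height less than $\xi$, which forces $j\ge b$. Likewise, every interior $j>a$ is visible from $z'$.

Let $f_l$ be a cheapest face among $f_{a+1},\dots,f_b$. If $l=1$, put $q=z$. If $l>1$, then $l-1$ is visible from $z$, and $F_l=f_l$. Moreover $Y_{a+1}\ge\xi$. This follows from the choice of $a$ when $a+1<b$, and from Lemma 8(c) and $H_b>3H/4$ when $a+1=b$. So $i(\xi)=a+1$, and $F_l$ is a record. By Lemma 8(b), $G$ has an arc from $z$ to a portal $q\in e_{l-1}$ within $O(\varepsilon H)$ of $p_{l-1}$.

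Symmetrically, $z'$ equals or has an arc to a node $q'\in e_l$ within $O(\varepsilon H)$ of $p_l$. Join $q$ to $q'$ in the spanner of $f_l$. The total weight is at most $1+O(\varepsilon)$ times the cost of the subroute, plus $O(\varepsilon Hw_l)$. Links $a+1,\dots,b$ alone cost $\Omega(Hw_l)$, so the last term is absorbed.

*Reaching the middle link.* Return to the numbering of the whole beam, and let $i$ be its last selected index. If $i=k$, put $q=z_k$. Otherwise, by (S2), Lemma 8 applies to $z_i$ and all of $p_i\dots p_k$. The face $f^*$ has $e_k$ as a side, so the ray passes through it immediately before or after $e_k$. No earlier face of the ray is cheaper, so $f^*$ is a record for $\xi=0$. We obtain an arc from $z_i$ to a portal $q\in e_k$.

In both cases, (S1) gives $|qp_k|=O(\beta r_i+\varepsilon H_k)=O(\varepsilon H_k)$. Do the same for the other beam, and join the two resulting nodes in the spanner of $f^*$. Each beam contributes an extra weight $O(\varepsilon H_kw(f^*))$, which is $O(\varepsilon)$ times its own cost. ∎

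## 4 Implementation and Running Time

It remains to keep the number of records small, and to evaluate arcs without walking along their rays. We use a real RAM with square roots and two published algorithms:

- Euclidean shortest paths in a polygon with holes can be found in $O(n\log n)$ time [11].
- A $(1+\varepsilon)$-spanner of $N$ points in the plane, with $O(N/\varepsilon)$ edges, can be built in $O(\varepsilon^{-1}N\log N)$ time [7, 15].

**Scaling.** Scale $R$ so that the Euclidean shortest $s$–$t$ path in the domain has length $1$. Then $1\le\mathrm{OPT}\le\rho$. Clip the faces to the square of side $4\rho$ centered at $s$, and triangulate the pieces by diagonals. This preserves OPT and leaves $O(n)$ vertices.

**Bounding the records.** Number the $m$ faces $1,\dots,m$ uniformly at random. Round each weight down to a power of $1+\varepsilon$, and then multiply the weight of face $i$ by $1+\varepsilon i/(m+1)$. Weighted lengths change by a factor of at most $1+\varepsilon$, and Section 3 applies with $2\rho$ in place of $\rho$.

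The faces along a ray are distinct. Their order, the good indices and the indices $i(\xi)$ do not depend on the numbering. Fix $\xi$ and one of the $O(\Lambda/\varepsilon)$ rounded weights. A record with this rounded weight is a prefix minimum in a random order, so there are $O(\log n)$ of them in expectation. Only $O(\Lambda)$ values of $\xi$ matter. Thus a ray has $O(\Lambda^3/\varepsilon)$ records in expectation.

There are $O(n\Lambda^2/\varepsilon^{12})$ Steiner points, $O(\varepsilon^{-4})$ directions and $O(\Lambda/\varepsilon^4)$ values in $U$. So $G$ has $O(n\Lambda^6/\varepsilon^{21})$ nodes and arcs in expectation.

**Evaluating the arcs.** For each direction, sweep a line parallel to it across $R$. Keep the faces and edges that the line crosses, in order, in a balanced search tree. The thickness of a face along the sweep line is an affine function of the position of the line, and its formula changes only at the three vertices of the face.

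For every $u\in U$, each tree node stores the sums of these affine functions over its subtree, weighted by $\sigma(u,w)$ and by $w\sqrt{1+\sigma(u,w)^2}$. It also stores the following data for its subtree:

- the cheapest face;
- the largest absolute slope of an edge;
- the rightmost left endpoint and the leftmost right endpoint of an edge;
- whether a boundary edge of the domain occurs.

The sweep makes $O(n)$ updates, each in $O(|U|\log n)$ time. We process the ray from $z$ when the line reaches $z$. One tree search for each value of $\hat Y$ finds the last good index. Each further record is found by one search for the next cheaper face. Each $X_i(u)$ and $C_i(u)$ is a range sum. All these queries take $O(\log n)$ time. With $O(\Lambda)$ more queries per arc, we also compute the $O(\Lambda)$-link path of Lemma 6.

**Theorem 4.** *Let $R$ be a triangulation of a polygon with holes, with $n$ vertices and weights in $[1,\rho]$. A Las Vegas real-RAM algorithm computes the following in expected time $O(n\varepsilon^{-22}\log^8(n\rho/\varepsilon))$:*

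1. *a number between $\mathrm{OPT}$ and $(1+\varepsilon)\mathrm{OPT}$;*
2. *an implicit $s$–$t$ path of stretch at most $1+\varepsilon$, whose segments within faces can be listed in constant time each;*
3. *an explicit $s$–$t$ path of stretch at most $2/\sqrt3+\varepsilon$.*

*For every fixed $c<2/\sqrt3$ there is a constant $\rho$ for which listing a path of stretch at most $c$ takes $\Omega(n^2)$ time in the worst case.*

*Proof.* Build the arcs as above, build the spanners, and run Dijkstra's algorithm. The work is $O(\Lambda^2/\varepsilon)$ per node or arc of $G$. The sweeps and the searches along the rays are also within the stated bound.

By Theorem 3, the distance found, multiplied by a suitable factor $1+O(\varepsilon)$, gives the first output. Expanding the arcs of the shortest path in the two ways of Lemma 6 gives the other two. For the implicit path, an arc is stored as its Steiner point, direction, first face, value of $u$ and last edge, and it is listed by walking through its faces. Rescaling $\varepsilon$ gives the stated factors. The final claim follows from Theorem 1. ∎
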